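# Feature Dimension of Customized Determinantal Point Processes: Tight Bounds for Reaching Every MAP Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A customized determinantal point process (DPP) describes $N$ items by shared $D$-dimensional features. Each user transforms the features by a matrix $W$ and is recommended the slate of $K$ items that spans the largest volume. We ask how large $D$ must be for every slate to be the recommendation of some user. For inner product ranking, $2K$ features are known to suffice for any $N$. We show that DPPs behave differently. With arbitrary $W$, the answer is $\Theta(K\log N/\log K)$, both for exact maximum a posteriori (MAP) inference and for greedy inference via approximate inner product search. With diagonal $W$, a constant winning margin and $N\ge K^2$, the answer is $\Theta(K\log N)$, and binary weights attain it. The gap widens if only half of the slates must win with a margin: arbitrary matrices then need $\Theta(K+\log N)$ features, while diagonal ones still need $\Theta(K\log N)$. The diagonal lower bound comes from a structural fact: for any features, one list of $e^{O(D)}$ slates contains a near-optimal recommendation for every diagonal user.

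## 1 Introduction

Recommender systems use determinantal point processes (DPPs) to balance relevance against diversity. To serve many users with one model, Gillenwater et al. (2019) and Han and Gillenwater (2020) keep the item features fixed and let each user act on them through a *customization matrix* $W$. Han and Gillenwater show that approximate greedy inference then runs in time sublinear in the number of items, via maximum inner product search (MIPS). Their algorithm accepts any $W$. It is faster for diagonal $W$, which is the case used in their experiments.

Suppose that a viewer would be happiest with one particular set of 10 movies. Is there any $W$ for which the model recommends that set? If not, then no amount of data about this viewer will produce it. Taking $D=N$ and orthogonal features makes every set available, but it defeats the purpose of sublinear inference, whose cost grows with $D$.

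In this work, we determine how small $D$ can be. Table 1 summarizes the results. The lower bounds assume nothing about the norms, conditioning or precision of the features and weights.

**Table 1:** The least $D$ for which some features let users select the stated share of all size-$K$ slates, for $K\ge2$ and $N\ge K^2$. Constants may depend on the margin $\rho$ of Definition 1.

| Customization | Margin | Every slate | Half of the slates |
|---|---|---|---|
| Full | none | $\Theta(K\log N/\log K)$ | $\Theta(K)$ |
| Full | fixed $\rho>1$ | $\Theta(K\log N/\log K)$ | $\Theta(K+\log N)$ |
| Diagonal | fixed $\rho>1$ | $\Theta(K\log N)$ | $\Theta(K\log N)$ |

**Related work.** We know of no earlier study of this question for DPPs. For top-$K$ inner product retrieval, Weller et al. (2025) drew attention to it. There, dimension $\Theta(K)$ is optimal without a margin (Alon et al., 1985; Wang et al., 2026), and $\Theta(K\log(N/K))$ is optimal for unit vectors with margin of order $K^{-1/2}$ (Bangachev et al., 2026). Those results score each item separately and linearly, so they do not cover determinants. The closest geometric notion is higher rank antipodality (Naszódi et al., 2023), where chosen points must map to the vertices of a simplex containing all the others. Spectral spanners (Indyk et al., 2020) give a different summary from our list of slates: they keep only $\widetilde O(D)$ items but lose a polynomial factor per selected item.

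Our proofs borrow several ideas. Theorem 1 ends with a packing argument in the style of Danzer and Grünbaum (1962) and of Euclidean superimposed codes, where the same rate appears (Ericson and Györfi, 1988; Füredi and Ruszinkó, 1999). Theorem 2 uses a vector-valued form of the dual certificates of compressed sensing (Candès and Tao, 2005). Theorem 3 raises the objective to a power, as Barvinok (2014) does to approximate convex bodies. Theorem 4 combines expanders (Berinde et al., 2008), superimposed codes (Kautz and Singleton, 1964) and the staged design of sparse recovery sketches (Gilbert et al., 2007).

## 2 Preliminaries

Throughout, $2\le K<N$, and a *slate* is a $K$-element subset of $[N]$. We write $B_Y$ for the columns of $B$ indexed by $Y$, and $B^+$ for the pseudoinverse. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Logarithms are natural unless a base is shown.

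### 2.1 Customized DPPs

Given features $B=[b_1,\dots,b_N]\in\mathbb R^{D\times N}$ and a matrix $W\in\mathbb R^{D\times D}$, the customized DPP gives $Y$ probability proportional to

$$g_Y(W):=\det(B_Y^\top W^\top WB_Y).$$

**Geometric interpretation.** Define the *gain* of item $i$ given a set $S$ by

$$\Delta(i\mid S):=\operatorname{dist}\big(Wb_i,\ \operatorname{span}\{Wb_j:j\in S\}\big)^2 .$$

Gains can only decrease as $S$ grows. If the items of $Y$ are added in any order, then $g_Y(W)$ is the product of their successive gains.

### 2.2 MAP inference

A MAP slate maximizes $g_Y(W)$. An *$\varepsilon$-greedy run* starts from $S=\emptyset$ and, $K$ times, adds an item $a$ with

$$\Delta(a\mid S)\ge(1-\varepsilon)\max_i\Delta(i\mid S)>0 .$$

This describes Algorithm 1 of Han and Gillenwater (2020) with a $(1-\varepsilon)$-approximate MIPS structure.

**Definition 1.** *For $\rho\ge1$, a matrix $W$ selects the slate $Y$ with margin $\rho$ if $g_Y(W)>0$ and every slate $Y'$ satisfies*

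$$g_{Y'}(W)\le\rho^{-|Y'\setminus Y|}\,g_Y(W).$$

Margin $1$, or "no margin", just says that $Y$ is a MAP slate with nonzero score. A nonzero score requires $D\ge K$.

## 3 Dimension bounds

All of our constructions verify the following sufficient condition.

**Proposition 1.** *Suppose that, for some $\tau>0$,*

$$\Delta(y\mid Y\setminus\{y\})\ge\tau\quad(y\in Y),\qquad \|Wb_i\|^2\le\tau/\rho\quad(i\notin Y).\tag{1}$$

*Then $W$ selects $Y$ with margin $\rho$. If $(1-\varepsilon)\rho>1$, then every $\varepsilon$-greedy run returns $Y$.*

Thus, in our constructions, the approximate algorithm finds the desired slate whichever valid answers the MIPS structure gives. Complete proofs of all statements are in the supplement.

### 3.1 Full customization

We begin with a lower bound that also applies to approximate inference.

**Theorem 1.** *Let $0\le\varepsilon<1$. Suppose that for each slate $Y$ there is a $W$ such that either $g_Y(W)\ge(1-\varepsilon)\max_{Y'}g_{Y'}(W)>0$, or some $\varepsilon$-greedy run returns $Y$. Then*

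$$\binom N{\lfloor K/2\rfloor}\le\Big(1+\frac K{\sqrt{1-\varepsilon}}\Big)^D .$$

*In particular, $D=\Omega(K\log N/\log K)$ for fixed $\varepsilon$.*

Already for pairs, exact inference requires $D\ge\log_3N$, whereas inner product ranking needs only four features. The bound is tight.

**Theorem 2.** *Let $\rho\ge1$, $N\ge3K$ and $D\ge4000\rho K\log N/\log K$. There is a $B\in\mathbb R^{D\times N}$ such that every slate $Y$ has a matrix $P\in\mathbb R^{K\times D}$ with*

$$PB_Y=I,\qquad\|Pb_i\|^2\le1/\rho\quad(i\notin Y).\tag{2}$$

Padding $P$ with zero rows gives a $W$ that satisfies (1) with $\tau=1$. For $N<3K$, we use $3K$ items and discard the extra ones.

When $N$ is polynomial in $K$, the theorem needs only $O(K)$ features. This is too few for the restricted isometry property when $N\geq K^2$, so some submatrices $B_Y$ are badly conditioned. The proof shows that they have only $O(\log K)$ weak directions, which a full matrix can stretch without making any outside item long.

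### 3.2 Diagonal customization

Diagonal users are more limited, even though their weights are arbitrary real numbers.

**Theorem 3.** *For every $B\in\mathbb R^{D\times N}$ and $\gamma\in(0,1]$, there is a list $\mathcal L$ of at most $(7/\gamma)^{2D}$ slates such that every diagonal $W$ satisfies*

$$\max_{Y\in\mathcal L}g_Y(W)\ge(1+\gamma)^{-K/2}\max_Yg_Y(W).\tag{3}$$

*Consequently, the fraction of slates that diagonal matrices select with margin $1+\gamma$ is at most*

$$(7/\gamma)^{2D}(4K/N)^{K/2}.$$

*If this fraction is at least $1/2$, then $D=\Omega\big(K\log(N/K)/\log(7/\gamma)\big)$.*

The bound on the length of the list depends on neither $N$ nor $K$. For fixed margin and $N\ge K^2$, the resulting dimension bound is attained by users who only switch features on and off.

**Theorem 4.** *For every fixed $\rho\ge1$, there is a $B$ with $D=O(K\log N)$ rows such that every slate satisfies (1) for some diagonal $W$ with entries in $\{0,1\}$.*

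#### 3.2.1 Stacked hash blocks

We construct $B$ from a dense base matrix and several sparse blocks.

A *$(q,d)$-block* has rows indexed by $[d]\times[q]$ and is defined by maps $h_1,\dots,h_d:[N]\to[q]$. Column $i$ equals $1/\sqrt d$ on the rows

$$\Gamma(i):=\{(s,h_s(i)):s\in[d]\}$$

and is zero elsewhere. We write $\Gamma(S):=\bigcup_{i\in S}\Gamma(i)$.

Fix $\eta:=1/(32\rho)$. Let $v_0$ be the least power of two that is at least $\max\{2^{20},2/\eta\}$, and let $M$ be the least power of two that is at least $v_0^{10}K$. Then $M=O(K)$. By adding items that are later discarded, we may assume $N\ge M$.

**Definition 2.** *Fix a slate $Y$ and a set $E$ of rows of a block. The leak of $E$ is $\max_{i\notin Y}|\Gamma(i)\cap E|/d$. The set $E$ serves $y\in Y$ if some $F\subseteq\Gamma(y)\cap E$ satisfies*

$$|F|\ge d/2,\qquad\sum_{j\in Y\setminus\{y\}}|F\cap\Gamma(j)|^2\le\eta d^2 .$$

Switching on the rows in $E$ adds at most the leak to the squared norm of each outside item. Together with the base matrix, it also gives every served item a constant gain. The next lemma provides blocks that serve most of the remaining items, and a last block that serves all of them.

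**Lemma 1.** *(a) Let $v\ge v_0$ be a power of two with $v^{20}<M$. There is a block with at most $33M\log N/(\eta\log v)$ rows and the following property. For every slate $Y$ and every $S\subseteq Y$ with $|S|\le M/v^{10}$, some set of rows has leak at most $1/v$ and serves all but at most $2M/v^{11}$ items of $S$.*

*(b) There is a block with $O(M\log N/\eta^2)$ rows and the following property. For every slate $Y$ and every $S\subseteq Y$ with $|S|\le\sqrt M$, some set of rows has leak at most $\eta$ and serves all of $S$.*

We apply part (a) repeatedly, with $\log v$ growing geometrically, until part (b) applies. This takes $O(\log\log K)$ blocks. Because of the factor $1/\log v$, their sizes form a geometric series with sum $O(K\log N)$.

### 3.3 Typical slates

By Theorem 3, giving up half of the slates saves only a constant factor for diagonal users. For full matrices the saving is much larger.

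**Theorem 5.** *(a) For fixed $\rho>1$, some features of dimension $O(K+\log N)$ allow at least a $1-1/N$ fraction of slates to be selected with margin $\rho$. Selecting half of the slates with margin $\rho$ requires $D=\Omega(K+\log N)$.*

*(b) For $\delta\in(0,1/2]$ and any $N$, some features of dimension $O(K\log(K/\delta)/\log K)$ make at least a $1-\delta$ fraction of slates the unique MAP slate of some $W$.*

Without a margin, the dependence on $N$ in Theorem 1 is therefore caused by a small fraction of slates.

## 4 Conclusion

We determined, up to constants, how many features a customized DPP needs in order to reach all slates, or half of them. Unlike inner product ranking, reaching all slates requires a dimension that grows with the catalog. At constant margin, restricting to diagonal customization costs a factor of $\Theta(\log K)$ for all slates and $\Theta(\min\{K,\log N\})$ for half of them.

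These results concern the best possible features. Our constants are large, so the constructions do not prescribe a dimension for a particular dataset. We also leave one gap: for diagonal customization with no margin, we show only that the dimension needed for all slates lies between $\Omega(K\log N/\log K)$ and $O(K\log N)$.

# Supplement

## A Standard facts

A Gaussian matrix has independent $\mathcal N(0,1)$ entries.

**F1 (packing).** In a normed space of dimension at most $D$, a ball of radius $r$ contains at most $(1+2r/s)^D$ points with pairwise distances at least $s$.

**F2 (Gaussian concentration; Ledoux, 2001).** An $L$-Lipschitz function of a Gaussian matrix, with respect to the Frobenius norm, exceeds its mean by more than $L\theta$ with probability at most $e^{-\theta^2/2}$. The same holds for its median.

**F3 (from Halko et al., 2011, Proposition 10.4).** If $G$ is a $D\times k$ Gaussian matrix with $D\ge\max\{2k,8\}$, then $\Pr(\|G^+\|\ge2et/\sqrt D)\le t^{-D/2}$ for all $t\ge1$.

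**F4 (Chernoff).** If $X$ is a sum of independent indicators with mean at most $\mu$, then $\Pr(X\ge t)\le(e\mu/t)^t$ for all $t>0$.

**F5 (restricted isometry; Baraniuk et al., 2008).** For any $\eta>0$, some matrix $R$ with $O(K\log N)$ rows satisfies $\eta\|x\|^2\le\|Rx\|^2\le2\eta\|x\|^2$ for all $x\in\mathbb R^N$ with at most $K$ nonzero entries.

## B Proofs

### B.1 Proof of Proposition 1

Since gains decrease, $g_Y(W)\ge\tau^K>0$. Let $s=|Y'\setminus Y|$. Build both $Y$ and $Y'$ starting from their intersection. Then (1) gives

$$g_Y(W)\ge\tau^sg_{Y\cap Y'}(W),\qquad g_{Y'}(W)\le(\tau/\rho)^sg_{Y\cap Y'}(W),$$

which proves the margin.

If a greedy run has chosen a proper subset of $Y$, the largest gain is at least $\tau$. Chosen items have gain zero, and outside items have gain at most $\tau/\rho<(1-\varepsilon)\tau$. Hence the next item is a new member of $Y$. ∎

### B.2 Proof of Theorem 1

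On the span of the features, define the norm $\|u\|_B:=\min\{\|x\|_1:Bx=u\}$. Every seminorm $p$ satisfies

$$p(u)\le\|u\|_B\max_ip(b_i).\tag{4}$$

Let $x\in\{0,\pm1\}^N$ be nonzero with at most $K$ nonzero entries. We claim that $\|Bx\|_B\ge\sqrt{1-\varepsilon}$.

Take a slate $Y\supseteq\operatorname{supp}x$ and its matrix $W$. If $Y$ is an approximate MAP slate, let $y$ be any element of $\operatorname{supp}x$ and let $S=Y\setminus\{y\}$. If $Y$ comes from a greedy run, let $y$ be the last element of $\operatorname{supp}x$ chosen and let $S$ be the set chosen before it. In both cases $\operatorname{supp}x\subseteq S\cup\{y\}$ and

$$\Delta(y\mid S)\ge(1-\varepsilon)\max_i\Delta(i\mid S)>0 .$$

The seminorm $p(u)=\operatorname{dist}(Wu,\operatorname{span}WB_S)$ has $p(Bx)=p(b_y)$ and $p(b_i)^2=\Delta(i\mid S)$. So (4) proves the claim.

Now put $h=\lfloor K/2\rfloor$. The $\binom Nh$ sums of $h$ distinct columns have $B$-norm at most $K/2$. By the claim, their pairwise distances are at least $\sqrt{1-\varepsilon}$. Fact F1 gives the stated inequality.

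Since $h\ge K/3$ and $\binom Nh\ge(N/K)^h$, we get $K\log(N/K)=O(D\log K)$. Adding $K\log K\le D\log K$ finishes the proof. ∎

### B.3 Proof of Theorem 2

Put $\delta=\rho^{-1/2}$. We first reduce (2) to a condition on sets of $3K$ columns, and then verify that condition for a Gaussian matrix.

**Step 1: reduction.** Suppose that every $2K$ columns of $B$ are independent and that

$$\|B_U^+B_T\|_F\le\delta\sqrt K\quad\text{for all disjoint }U,T\text{ with }|U|=2K,\ |T|=K.\tag{5}$$

Assume that (2) has no solution for a slate $Y$. Then the subspace $\{PB:P\in\mathbb R^{K\times D}\}$ misses the compact convex set

$$\{C\in\mathbb R^{K\times N}:C_Y=I,\ \|C_i\|\le\delta\text{ for }i\notin Y\}.$$

By separation, some $X\in\mathbb R^{K\times N}$ is orthogonal to every $PB$ and has positive inner product with every such $C$. Minimizing over $C$ gives

$$\operatorname{tr}X_Y>\delta\sigma,\qquad\sigma:=\sum_{i\notin Y}\|X_i\|.$$

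Let $U$ consist of $Y$ and the $K$ outside indices with the largest $\|X_i\|$. Let $P_0$ consist of the rows of $B_U^+$ indexed by $Y$. Then $P_0B_Y=I$ and $P_0B_{U\setminus Y}=0$. Since $X$ is orthogonal to $P_0B$,

$$\operatorname{tr}X_Y\le\sum_{i\notin U}\|X_i\|\,\|P_0b_i\|.$$

The weights $\|X_i\|$ in this sum are each at most $\sigma/K$ and total at most $\sigma$. Let $T$ consist of the $K$ indices outside $U$ with the largest $\|P_0b_i\|$. Then

$$\operatorname{tr}X_Y\le\frac\sigma K\sum_{i\in T}\|P_0b_i\|\le\frac\sigma{\sqrt K}\|B_U^+B_T\|_F\le\delta\sigma ,$$

a contradiction.

**Step 2: Gaussian features.** Let $B$ be Gaussian, so that every $2K$ columns are almost surely independent. Fix $U$ and $T$. Write $G=B_U$ and $\theta^2=8K\log N$, so that $e^{-\theta^2/2}=N^{-4K}$. Each of the following three statements fails with probability at most $N^{-4K}$.

(i) *$\|G^+\|^2\le30K^{1/4}/D$.* This is F3 with $t=K^{1/8}$, since $K^{-D/16}\le N^{-4K}$.

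(ii) *At most $\log K$ singular values of $G$ are below $\sqrt D/22$.* Let $\mathcal G$ be the set of $D\times2K$ matrices whose least singular value is at least $\sqrt D/11$. By F3 with $t=2$, the Frobenius distance from $G$ to $\mathcal G$ has median zero. By F2, except with probability $N^{-4K}$, some $G'\in\mathcal G$ has $\|G-G'\|_F\le\theta$.

Suppose that $r$ singular values of $G$ are below $\sqrt D/22$. Each corresponding right singular vector $u$ has $\|(G-G')u\|\ge\sqrt D/22$. Hence $r\le484\,\theta^2/D\le\log K$.

(iii) *$\|G^+B_T\|_F\le\sqrt K\|G^+\|_F+\theta\|G^+\|$.* Condition on $G$ and apply F2 to $B_T$. The left side is $\|G^+\|$-Lipschitz and has mean at most $\sqrt K\|G^+\|_F$.

Suppose that all three hold. Using $D\ge4000\rho K$ and $K^{1/4}\log K\le K$, we obtain

$$\|G^+\|_F^2\le\frac{968K+30K^{1/4}\log K}{D}\le\frac{\delta^2}4,\qquad
\theta^2\|G^+\|^2\le\frac{240K^{1/4}\log K}{4000\rho}\le\frac{\delta^2K}4 .$$

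So (iii) gives (5) for this pair. There are at most $N^{3K}$ pairs $(U,T)$, and the total failure probability is at most $3N^{-K}<1$. ∎

### B.4 Proof of Theorem 3

If $D<K$, all scores vanish and there is nothing to prove. Otherwise put $w_t=W_{tt}^2$. By the Cauchy–Binet formula,

$$g_Y(W)=\sum_{T\subseteq[D],\,|T|=K}\det(B_{T,Y})^2\prod_{t\in T}w_t ,$$

where $B_{T,Y}$ is the submatrix with rows $T$ and columns $Y$.

Let $a=16/\gamma^2$ and $m=\lceil aD/K\rceil$. Each $g_Y^m$ is a homogeneous polynomial of degree $mK\le(a+1)D$ in $w$, with nonnegative coefficients. The number of monomials of this degree is

$$n\le\binom{mK+D}D\le(e(a+2))^D\le(7/\gamma)^{2D}.$$

For each monomial, put into $\mathcal L$ a slate $Y$ that maximizes its coefficient in $g_Y^m$.

Given $W$ and any slate $Y$, some monomial contributes at least a $1/n$ share of $g_Y(W)^m$. The slate $Y'$ listed for that monomial therefore has $g_{Y'}(W)\ge n^{-1/m}g_Y(W)$. Since $\log(e(a+2))\le\sqrt a$ for $a\ge16$,

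$$\frac{\log n}m\le\frac K{\sqrt a}=\frac{\gamma K}4\le\frac K2\log(1+\gamma).$$

This proves (3).

If a diagonal $W$ selects $Y$ with margin $1+\gamma$, then (3) forces $|Y\cap Y'|\ge K/2$ for some $Y'\in\mathcal L$. A uniformly random slate contains a given $s$-element set with probability at most $(K/N)^s$. So it shares at least $K/2$ items with a fixed $Y'$ with probability at most $2^K(K/N)^{K/2}$. Summing over $\mathcal L$ gives the stated fraction.

If that fraction is at least $1/2$, then

$$\tfrac K2\log(N/K)\le2D\log(7/\gamma)+(K+1)\log2 .$$

The last claim follows because $K\le D$. ∎

### B.5 Proof of Lemma 1

In both parts, choose all values $h_s(i)$ independently and uniformly.

**Part (a).** Define the integers

$$\lambda=\Big\lceil\frac{32\log N}{\eta\log v}\Big\rceil,\quad q=\frac M{v^6},\quad d=v^6\lambda,\quad k=\frac M{v^{10}},\quad k'=\frac kv,\quad m=\frac{k'd}8 .$$

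The block has $qd=M\lambda=8v^5m$ rows, which is within the stated bound because $v\le N$. Call a row *heavy* for a slate $Y$ if it lies in $\Gamma(j)$ for more than $8v^6$ items $j\in Y$. We show that three properties hold together with positive probability.

(i) *$|\Gamma(i)\cap\Gamma(j)|\le\eta\lambda/8$ for all $i\ne j$.* The intersection size is binomial with mean $d/q\le\lambda v^{-8}$. By F4, a given pair fails with probability at most

$$\big(8e/(\eta v^8)\big)^{\eta\lambda/8}\le v^{-\eta\lambda/8}\le N^{-4}.$$

(ii) *$|\Gamma(T)|\ge(1-v^{-3})d|T|$ whenever $|T|\le2k$.* Let $|T|=s\ge1$ and reveal the $sd$ rows of its items one at a time. Each repeats an earlier row with conditional probability at most $s/q\le2v^{-4}$. The number of repeats is thus dominated by a binomial variable. By F4, $T$ fails with probability at most

$$(2e/v)^{sv^3\lambda}\le v^{-s\lambda}\le N^{-32s}.$$

(iii) *Every slate has fewer than $m$ heavy rows.* Fix $Y$ and a set $H$ of $m$ rows. The number of pairs $(j,s)\in Y\times[d]$ with $(s,h_s(j))\in H$ is a sum of independent indicators with mean $Km/q\le v^6m$. By F4, all rows of $H$ are heavy with probability at most $(e/8)^{8v^6m}\le e^{-8v^6m}$. There are at most $(8ev^5)^m\le e^{4v^6m}$ choices of $H$. So $Y$ fails with probability at most

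$$e^{-4v^6m}=e^{-vM\lambda/2}\le N^{-16M}.$$

The total failure probability is at most $N^{-2}+\sum_{s\ge1}N^{-31s}+N^{-15M}<1$. Fix a block with all three properties.

Property (ii) has the following consequence.

(∗) *If $|T|\le k$, then fewer than $k'$ items outside $T$ have more than $d/v$ of their rows in $\Gamma(T)$.*

Indeed, adding $k'$ such items to $T$ would give a set $T'$ of size at most $2k$ with $d|T'|-|\Gamma(T')|>k'd/v\ge2kd/v^3$, contrary to (ii).

Now take $Y$ and $S$ as in the statement, and define

$$Z=\{i\notin Y:|\Gamma(i)\cap\Gamma(S)|>d/v\},\qquad E=\Gamma(S)\setminus\Gamma(Z).$$

Items of $Z$ have no rows in $E$, and other outside items have at most $d/v$. So the leak is at most $1/v$.

By (∗), $|Z|<k'\le k$. Applying (∗) to $Z$ shows that fewer than $k'$ items of $S$ have more than $d/v$ rows in $\Gamma(Z)$.

Also, fewer than $k'$ items of $S$ have at least $d/4$ heavy rows. Otherwise, by (iii), $k'$ such items would cover fewer than $m+\frac34k'd=\frac78k'd$ rows, contrary to (ii).

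Let $y\in S$ belong to neither exceptional set, and let $F$ consist of the non-heavy rows of $\Gamma(y)\cap E$. Then $|F|\ge(1-1/v-1/4)d\ge d/2$. By (i),

$$\sum_{j\in Y\setminus\{y\}}|F\cap\Gamma(j)|^2\le\frac{\eta\lambda}8\sum_{j\in Y}|F\cap\Gamma(j)|\le\frac{\eta\lambda}8\cdot8v^6d=\eta d^2 .$$

Thus $E$ serves all but at most $2k'$ items of $S$.

**Part (b).** Take $q=\lceil6\sqrt M/\eta\rceil$ and $d=q\lceil\log_2N\rceil$. By F4, two given items share at least $6d/q$ rows with probability at most $(e/6)^{6d/q}\le N^{-6}$. So there is a block in which any two items share at most $\eta d/\sqrt M$ rows.

The set $E=\Gamma(S)$ then has leak at most $\eta$. For $y\in S$, take $F=\Gamma(y)$. The sum in Definition 2 is at most $K\eta^2d^2/M\le\eta d^2$. ∎

### B.6 Proof of Theorem 4

**Features.** Let $\ell_0=\log_2v_0$, $\ell_{j+1}=\lfloor(11\ell_j-1)/10\rfloor$ and $v_j=2^{\ell_j}$. Since $\ell_0\ge20$, we have $\ell_{j+1}\ge1.1\ell_j-1\ge1.05\ell_j$. It follows that

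$$\frac{2M}{v_j^{11}}\le\frac M{v_{j+1}^{10}},\qquad\sum_j\frac1{\ell_j}\le\frac{21}{20},\qquad\sum_j\frac1{v_j}\le\frac2{v_0}\le\eta .\tag{6}$$

Let $J\ge0$ be the first index with $v_J^{20}\ge M$. Form $B$ by stacking the matrix $R$ of F5, the blocks of Lemma 1(a) for $v_0,\dots,v_{J-1}$, and the block of Lemma 1(b). By the second inequality in (6), $B$ has $O(K\log N)$ rows.

**Weights.** Given $Y$, start with $S_0=Y$, so that $|S_0|\le M/v_0^{10}$. For $j<J$, apply Lemma 1(a) to $S_j$ in block $j$, and let $S_{j+1}$ be the items of $S_j$ left unserved. The first inequality in (6) maintains $|S_j|\le M/v_j^{10}$. Hence $|S_J|\le\sqrt M$, and Lemma 1(b) serves all of $S_J$.

Let $W$ be $1$ on the rows of $R$ and on the chosen rows of every block, and $0$ elsewhere.

**Outside items.** For $i\notin Y$, adding the contribution of $R$ to the leaks gives

$$\|Wb_i\|^2\le2\eta+\sum_j1/v_j+\eta\le4\eta=1/(8\rho).$$

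**Slate items.** Let $y\in Y$ be served by the rows $E$ of a $(q,d)$-block $A$, with $F$ as in Definition 2. Let $x$ be supported on $Y$ with $x_y=1$, and let $z$ be $Ax$ with the entries outside $E$ set to zero. The vector $\mathbf 1_F/\sqrt d$ has norm at most one and is supported in $E$. By Cauchy–Schwarz,

$$\|z\|\ge\Big\langle\frac{\mathbf 1_F}{\sqrt d},Ax\Big\rangle=\frac{|F|}d+\sum_{j\in Y\setminus\{y\}}x_j\frac{|F\cap\Gamma(j)|}d\ge\frac12-\sqrt\eta\,\|x\|.$$

Therefore

$$\|WBx\|^2\ge\|z\|^2+\eta\|x\|^2\ge\tfrac12\big(\|z\|+\sqrt\eta\,\|x\|\big)^2\ge\tfrac18 .$$

The minimum of the left side over all such $x$ is $\Delta(y\mid Y\setminus\{y\})$. So (1) holds with $\tau=1/8$. ∎

### B.7 Proof of Theorem 5

**Part (a), upper bound.** Let $B$ be Gaussian with $D=\lceil1000\rho(K+\log N)\rceil$. Fix $Y$ and take $P=B_Y^+$. By F3, $\|P\|\le11/\sqrt D$ except with probability $2^{-D/2}\le N^{-2}$. By F2, conditionally on $B_Y$, each $i\notin Y$ satisfies

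$$\|Pb_i\|\le\|P\|\big(\sqrt K+\sqrt{6\log N}\big)$$

except with probability $N^{-3}$. When all these events hold, $\|Pb_i\|^2\le847(K+\log N)/D\le1/\rho$.

Thus (2) fails for $Y$ with probability at most $2N^{-2}\le1/N$. By averaging, some $B$ satisfies (2) for at least a $1-1/N$ fraction of slates.

**Part (a), lower bound.** Suppose that $W$ selects $Y$ with margin $\rho$, and let $y\in Y$. The seminorm $p(u)=\operatorname{dist}(Wu,\operatorname{span}WB_{Y\setminus\{y\}})$ satisfies $p(b_y)>0$ and $p(b_i)\le\rho^{-1/2}p(b_y)$ for all $i\ne y$. By (4), $\|b_y-b_i\|_B\ge1-\rho^{-1/2}$.

If half of the slates are selected, then at least $N/2$ items occur in selected slates, since $\binom nK/\binom NK\le n/N$. These items lie in the unit ball of $\|\cdot\|_B$, so F1 gives

$$N/2\le\big(1+2/(1-\rho^{-1/2})\big)^D .$$

Together with $D\ge K$, this proves the bound.

**Part (b).** Let $n=\lceil K^2/\delta\rceil\ge3K$. Take features $c_1,\dots,c_n$ from Theorem 2 with $\rho=2$. Their dimension is $O(K\log(K/\delta)/\log K)$. Divide the $N$ items into $n$ classes of size at most $\lceil N/n\rceil$. For item $i$ in class $j$, put $t_i=i/N$ and

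$$b_i=\begin{pmatrix}\cos(t_i)\,c_j\\ \sin(t_i)\,c_j\end{pmatrix}.$$

Two distinct random items share a class with probability at most $1/n$. So all but a $\delta$ fraction of slates consist of items from distinct classes.

Let $Y=\{y_1,\dots,y_K\}$ be such a slate. Let $P$ be the matrix from (2) for its classes, with row $k$ corresponding to the class of $y_k$. Define

$$P'=\big[\operatorname{diag}(\cos t_{y_k})\,P,\ \ \operatorname{diag}(\sin t_{y_k})\,P\big].$$

For item $i$ in class $j$, we have $(P'b_i)_k=\cos(t_i-t_{y_k})\,(Pc_j)_k$. Hence $P'B_Y=I$. An outside item in the class of $y_k$ has $\|P'b_i\|=|\cos(t_i-t_{y_k})|<1$, and every other outside item has $\|P'b_i\|\le2^{-1/2}$. So (2) holds with some $\rho>1$, and $Y$ is the unique MAP slate by Proposition 1. ∎
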